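# Undoing reductions for Set Partitioning problems: which operations suffice, and how much the problem must grow

Claude

*Autonomous unpublished manuscript*

The classical size reduction operations for set partitioning often stop long before the problem is solved. We ask how far one can get if operations may also be undone, and how much the problem has to grow on the way. Several classical operations are *joins*, which combine two rows by merging orthogonal columns. We prove that a family of joins, used in both directions together with the classical operations, solves every problem exactly when one of its patterns of merges contains a four-cycle. One additional operation, for two rows that differ by four entries, is therefore enough. With it, a problem with $m$ rows can be solved, in possibly exponentially many steps, with at most $O(m)$ extra nonzeros at any time, whatever the number of columns. We also prove that no local operations can improve this bound. For certain assignment problems the number of nonzeros cannot fall below its initial value unless it first rises by $\Omega(m)$. This holds even if we allow every replacement of up to $\varepsilon m$ rows that is valid regardless of the other rows, for a fixed small $\varepsilon>0$.

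(*Set Partitioning, Preprocessing, Reformulation, Lower bounds*)

---

## 1. Introduction

A set partitioning problem asks for a cheapest collection of columns of an $m\times n$ zero-one matrix $A$ that covers each row exactly once:

$$\text{(SP)}\qquad \min\{\,c_0+c^Tx \;:\; Ax=\mathbf 1_m,\ x\in\{0,1\}^n\,\}. \tag{1}$$

The constant $c_0$ collects the costs of decisions already made. Problems of this form arise in crew scheduling and vehicle routing, where $n$ can exceed $m$ by several orders of magnitude. They are routinely simplified by operations that delete or merge rows and columns (see Borndörfer 1997).

Eso (2001) studied eight such operations. Her theorem of exhaustive reduction says that the reduced matrix does not depend on the order in which they are applied. Ehrig et al. (2013) and Amarilli et al. (2025) study order independence for other problems. The property has a price: if the order is irrelevant, then nothing can be gained by undoing an operation and trying another. Figiel et al. (2022) made this observation. They showed experimentally that, with order-dependent rules for vertex cover, it pays to enlarge an instance by some percentage and then reduce it again. Gellner et al. (2021) had used enlarging transformations in a similar way.

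This raises two questions. What must be added to the classical operations so that applying and undoing them solves every problem? And how much larger must the problem be allowed to become?

We answer the first question for all operations that join two rows (Theorem 1). Such an operation has a pattern, the bipartite graph of the column pairs that it merges. All patterns without a four-cycle, taken together, fail on a problem with 9 rows and 18 columns. Any single pattern with a four-cycle suffices for all problems.

Our main result is that the answer to the second question is $\Theta(m)$ nonzeros in the worst case. With one pattern that has a four-cycle, $O(m)$ extra nonzeros always suffice (Theorem 1). This is the size of a constant number of dense columns. The number of steps may be exponential. Conversely, $\Omega(m)$ extra nonzeros are needed to shrink certain assignment problems at all (Theorem 6). The lower bound allows all the operations above. It also allows every operation that rewrites at most a small fixed fraction of the rows and is valid regardless of the remaining rows. It does not cover methods that use the whole matrix, such as fixing by reduced costs.

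The join of two arbitrary rows is the row combination technique of van Krieken et al. (2003). Joining all rows obviously solves a problem, but may create exponentially many columns. Complete systems of local rules are also known for tensor diagrams (Hadzihasanovic 2015, Wang 2019). Those proofs pass through normal forms of exponential size, and our way of splitting a join into smaller ones resembles the bialgebra arguments used there. Our notion of a local operation follows the subgraph replacements of Arnborg et al. (1993) and Fellows et al. (2018). We also use operator solutions of constraint systems (see Atserias et al. 2019), row-by-row enumeration (Garfinkel and Nemhauser 1969), and locally sparse random instances, which are familiar from proof complexity (Ben-Sasson and Wigderson 2001).

Section 2 defines the operations. Section 3 proves the criterion and the upper bound. Section 4 proves the lower bound and derives a limit on extending the theorem of exhaustive reduction.

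## 2. Description of reduction methods

Matrices have no zero columns, and problems that differ by a permutation of rows and columns are identified. We write $N^i$ for the set of columns that meet row $i$, and $z(P)$ for the number of nonzeros of problem $P$. A column with one nonzero is a *singleton*. Two columns are *orthogonal* if no row meets both. The sum of pairwise orthogonal columns is given the sum of their costs. An infeasible problem has optimal value $+\infty$.

### 2.1 The classical operations

These are the eight operations of Eso (2001). Each preserves the optimal value. Rows $i$ and $j$ are always distinct.

- **SUMC.** Delete a column that is the sum of other columns of no greater total cost. **DUPC** is the case of one summand.
- **CLEXT.** Delete a column outside $N^i$ that is nonorthogonal to every column of $N^i$.
- **DOMR.** If $N^i\subseteq N^j$, delete row $j$ and the columns of $N^j\setminus N^i$.
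- **SINGL.** If $N^i=\{v\}$, add $c(v)$ to $c_0$ and delete the rows that $v$ meets, with all their columns.
- **DTWO.** If $N^i\setminus N^j=\{u\}$ and $N^j\setminus N^i=\{w\}$, replace $u,w$ by $u+w$ if they are orthogonal, and delete both otherwise. Then delete row $j$.
- **SYMMD.** If a third row contains the symmetric difference of $N^i$ and $N^j$, delete these columns and row $j$.
- **COLSINGL.** If $v\in N^i$ is a singleton and $N^i\setminus\{v\}\subseteq N^j$, add $c(v)$ to $c_0$, subtract it from the other costs in row $i$, and delete $v$ and row $i$.

As Eso notes, SINGL amounts to several DOMR operations followed by the removal of an isolated $1\times1$ block.

### 2.2 Joining two rows (JOIN, DFOUR)

For rows $i,j$ let $U=N^i\setminus N^j$ and $W=N^j\setminus N^i$. The *join* of the two rows is the operation

$$\text{replace } U\cup W \text{ by } \{u+w : u\in U,\ w\in W \text{ orthogonal}\},\ \text{ then delete row } j. \tag{2}$$

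The two rows are identical just before the deletion, so the operation is symmetric in $i$ and $j$. Its *pattern* is the bipartite graph with sides $U,W$ whose edges are the orthogonal pairs.

*Justification:* A feasible solution covers the two rows either by one common column or by an orthogonal pair from $U\times W$.

DOMR, SYMMD and DTWO are joins whose pattern has at most one edge. We write **DFOUR** for the join with pattern $K_{2,2}$. It replaces four columns by four columns and removes one row.

### 2.3 Moves

A *move* applies an operation or undoes it. To undo an operation is to pass from $P$ to any problem that the operation turns into $P$. A sequence of moves *solves* a problem if it ends with no rows, so that $c_0$ is the optimal value, or with one row and no columns, which shows infeasibility.

Two moves will be used repeatedly. If a possibly empty set $X$ of columns lies in some row, then undoing COLSINGL adds a row consisting of $X$ and a new singleton of cost zero. We call this a *slack row* for $X$. Undoing DOMR lets us copy a row and insert a new column that meets the copy, misses the original, and is otherwise arbitrary.

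### 2.4 Arbitrary local operations (exchanges)

Let $S$ be a set of rows of $P$, and $G$ a set of rows of $P'$. Suppose that deleting these rows, and the columns that become zero, leaves the same matrix in both problems. The columns of this common matrix are *outer*, and all other columns are *inner*.

We call $(S,G)$ an *exchange* of *width* $|S|$ if the following holds for every zero-one assignment to the outer columns. The assignment extends to the inner columns of $P$ so as to satisfy the rows $S$ if and only if it extends to the inner columns of $P'$ so as to satisfy the rows $G$.

Suitable other rows can force any assignment to the outer columns. So this condition is necessary for a replacement to be valid regardless of the other rows. Nothing is required of the costs, or of the effort needed to find the exchange.

Every move based on Section 2.1 or on a join is an exchange. It suffices to replace the rows met by deleted or inserted columns, together with the at most two rows $i,j$ named in the operation, since its validity depends on these rows alone.

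## 3. Theorem of complete reduction

**Theorem 1** *Let $\mathcal G$ be a class of bipartite graphs. Allow the moves based on the eight classical operations and on the joins with pattern in $\mathcal G$.*

1. *If no graph in $\mathcal G$ contains a four-cycle, then there is a problem with 9 rows and 18 columns that no sequence of moves solves.*
2. *If some $\Gamma\in\mathcal G$ contains a four-cycle, then every problem with $m$ rows, $n$ columns and $z$ nonzeros is solved by a sequence of moves that never exceeds*
$$5m+C \text{ rows},\qquad n+5m+C \text{ columns},\qquad z+Cm \text{ nonzeros}.$$
*Here $C$ depends only on $\Gamma$. Only DUPC, CLEXT, DOMR, SINGL, COLSINGL and the join with pattern $\Gamma$ are needed.*

Part 1 is proved in Section 3.1 and part 2 in Sections 3.2–3.4.

### 3.1 Patterns without a four-cycle

An *operator solution* assigns to each column $v$ a projection $Q_v$, that is, a symmetric idempotent real $4\times4$ matrix, so that $\sum_{v\in N^i}Q_v=\mathrm{Id}$ for every row $i$. Projections that sum to the identity have pairwise products zero. Hence $Q_uQ_v=0$ for distinct columns that share a row, and the sum over any part of a row is a projection.

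**Lemma 2** *The existence of an operator solution is preserved by applying or undoing a classical operation, or a join whose pattern has no four-cycle.*

**Proof of Lemma 2** If SUMC deletes $w$, add $Q_w$ to the projection of every summand. If CLEXT deletes $w$, then $Q_w=Q_w\sum_{v\in N^i}Q_v=0$. To undo either operation, put $Q_w=0$. COLSINGL only drops a condition. To undo it, put $Q_v=\mathrm{Id}-\sum_{w\in N^i\setminus\{v\}}Q_w$, which is a projection because $N^i\setminus\{v\}\subseteq N^j$. The column of an isolated $1\times1$ block gets $\mathrm{Id}$. Only joins remain to be considered.

Before the join, $\sum_{u\in U}Q_u$ and $\sum_{w\in W}Q_w$ are the same projection $\Pi$. For distinct $u,u'\in U$,
$$\sum_{w\in W}Q_uQ_wQ_{u'}=Q_u\Pi Q_{u'}=0 .$$
A term can be nonzero only if $w$ is adjacent to both $u$ and $u'$ in the pattern. There is at most one such $w$, so every term is zero. Therefore $Q_w=\Pi Q_w\Pi=\sum_uQ_uQ_wQ_u$, and $Q_w$ commutes with every $Q_u$.

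Give the merged column $u+w$ the projection $Q_uQ_w$. Nonadjacent pairs have product zero, so
$$\sum_wQ_{u+w}=Q_u,\qquad \sum_uQ_{u+w}=Q_w. \tag{3}$$
Thus all row sums are unchanged. To undo a join, use (3) as the definition of $Q_u$ and $Q_w$. These are projections because all merged columns lie in row $i$. ■

Cabello et al. (1996) give 18 vectors in $\mathbb R^4$ and 9 orthogonal bases formed from them, such that each vector belongs to exactly two of the bases. Take the bases as rows and the vectors as columns. The projections onto the vectors form an operator solution, so no sequence of moves produces an empty row. Nine rows cannot be partitioned by columns with two nonzeros each, so no sequence produces the problem without rows either. This proves part 1.

### 3.2 Short rows can always be joined

Fix a pattern $\Gamma$ with a four-cycle. In the rest of Section 3 we use only the operations listed in part 2, and constants may depend on $\Gamma$.

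**Lemma 3** *For fixed $\ell$, the join of two rows with at most $\ell$ entries each can be applied or undone by $O(1)$ moves. Each of these moves inserts $O(1)$ columns and at most one row, which has $O(1)$ entries.*

**Proof of Lemma 3** Suppose first that the pattern is complete and $|U|,|W|\le2$. Identify $U$ and $W$ with vertices on opposite sides of a four-cycle of $\Gamma$. We supply the other vertices of $\Gamma$ as dummy columns.

For each $v\in U\cup W$, add a slack row $\pi_v$ for $\{v\}$. Then treat each remaining vertex $a$ of $\Gamma$ in turn. Add a slack row $\pi'_a$ for the empty set. Undo DOMR to obtain a copy $\pi_a$ of it that also contains a new column $a$. Let $a$ meet row $i$ or row $j$, according to its side. Let it also meet $\pi_v$ for every nonneighbor $v$ on the other side that is already present.

Rows $i,j$ now have pattern $\Gamma$, and we join them. DOMR on the pairs $\pi'_a,\pi_a$ deletes exactly the merged columns with a dummy part. COLSINGL then removes the slack rows, since their other columns all lie in row $i$. The result is the required join.

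For a general pattern we use induction on the number of vertices and, for equal numbers of vertices, on the number of nonadjacent pairs in $U\times W$. Let $U_1\subseteq U$ have one or two elements. By undoing a join with pattern $K_{|U_1|,1}$, add a row $i'$ with support $(N^i\setminus U_1)\cup\{y\}$, where $y$ is a new singleton of cost zero. Joining $j$ with $i'$, and deleting $i'$, performs the merges between $U\setminus U_1$ and $W$. It also leaves a copy $y+w$ of each $w\in W$. Joining $i$ with $j$ then performs the merges between $U_1$ and $W$. So the original join splits into two joins, with sides
$$\big((U\setminus U_1)\cup\{y\},\,W\big)\quad\text{and}\quad(U_1,\,W).$$
In the first of these, $y$ is adjacent to all of $W$.

If a side, say $U$, has at least three vertices, take $|U_1|=2$. Otherwise we may assume that some $u\in U$ and $w\in W$ are nonadjacent. If $|U|=2$, take $U_1=\{u\}$. In both cases the induction applies to the two new joins. If $|U|=1$, then CLEXT based on row $i$ deletes $w$, which shrinks the pattern and does not change the result of the join. ■

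We call the application or undoing of a join of rows with at most five entries a *short step*. In a problem with $O(m)$ rows, a short step temporarily needs $O(1)$ extra rows and columns, and $O(m)$ extra nonzeros.

### 3.3 Lifting and transferring columns

A column is *full* if it meets every row. We will keep at most one full column, which stores the best solution found so far. From now on every new row outside a short step also contains the full column, if there is one. This affects none of the moves, because a full column is never in the difference of two rows. We omit it when displaying rows.

A *stack* is a sequence of pairwise orthogonal columns $b_0,\dots,b_d$, none of them full, with rows $\alpha_j,\beta_j$ of at most four entries each such that
$$N^{\alpha_j}\setminus N^{\beta_j}=\{b_{j-1}\},\qquad b_j\in N^{\beta_j}\setminus N^{\alpha_j}\qquad(1\le j\le d).$$
Its *top* is $b_d$ and its *sum* is $b_0+\dots+b_d$. Choosing the top forces all columns of the stack to be chosen. Thus a stack stores a nested sequence of partial solutions without repeating their entries.

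**Claim 4** *The top of a stack can be replaced by its sum in $2d$ short steps, with no other change to the problem. After each pair of steps, only this one column differs from the initial problem.*

**Proof of Claim 4** Suppose that $N^\alpha\setminus N^\beta=\{b\}$ and that $w\in N^\beta\setminus N^\alpha$ is orthogonal to $b$. Replacing $w$ by $b+w$ does not change the result of joining $\alpha$ and $\beta$. So we can make this replacement by joining and then undoing the join. Do this for $j=d,d-1,\dots,1$, with $b=b_{j-1}$ and $w=b_j+\dots+b_d$. ■

We call this *lifting* the top. Next, let $r$ be a row that $b_d$ misses. To *open a level at $r$* is to add four rows and four columns $p,h,s,\sigma$ of cost zero:
$$N^\alpha=\{b_d,p\},\quad N^\beta=\{h,p\},\quad N^g=\{h,s\},\quad N^{g'}=\{h,s,\sigma\}. \tag{4}$$
The column $\sigma$ also meets row $r$, and the new columns have no other entries. The rows are added in the order shown. Rows $\alpha$ and $g$ are slack rows, $\beta$ comes from undoing a join with pattern $K_{1,1}$, and $g'$ comes from undoing DOMR.

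For a column $x\in N^r$ that misses these four rows, let $x'$ be $x$ with its entry in row $r$ moved to row $g$.

**Claim 5** *Two moves and two short steps replace $x$ by the two columns $x'$ and $h+x$. If $h$ has been deleted, the same steps replace $x$ by $x'$. Both statements remain true when other columns have already been moved to row $g$.*

**Proof of Claim 5** Add a slack row for $\{x\}$ and join it with $g'$, deleting the slack row. The column $x$ is orthogonal to $h$ and $s$ but not to $\sigma$. So the net effect is to replace $x$ by $h+x$ and $s+x$.

Now start from the target problem and do the same with $x'$. This column shares row $g$ with $h$, $s$ and $h+x$, and it is orthogonal to $\sigma$. So the net effect is to replace $x'$ by $\sigma+x'$. Since $\sigma+x'=s+x$, the two results coincide. If $h$ is absent, omit $h$ and $h+x$ throughout. ■

We call this *transferring* $x$. The columns $x$ and $x'$ have equally many nonzeros, and this is why our bound will not depend on $n$.

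### 3.4 Removing the columns one by one

The following recursive procedure deletes the top of a stack. Its only other effect is that a full column may appear or change its cost. Let $q$ be the sum of the stack $b_0,\dots,b_d$.

If $q$ is full, lift the top, and apply DUPC if there are now two full columns. Otherwise choose a row $r$ that $q$ misses. Let $Y$ be the set of columns of $N^r$ that are orthogonal to $q$, and proceed as follows.

1. Open a level at $r$.
2. For each $x\in Y$ in turn, transfer $x$. The columns $b_0,\dots,b_d,h+x$ now form a stack, with $\alpha,\beta$ as its last pair of rows. Remove its top recursively.
3. Lift the top of the stack $b_0,\dots,b_d,h$. The lifted column misses row $r$. It is nonorthogonal to $\sigma$ through row $g'$. It is nonorthogonal to every other column left in row $r$ by the choice of $Y$. Delete it by CLEXT.
4. Now $N^\beta=\{p\}$. Delete $b_d$ and $\alpha$ by DOMR, and then $p$ and $\beta$ by COLSINGL.
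5. Turn each $x'$ back into $x$ by reversing the second statement of Claim 5. Delete $\sigma$ and $g'$ by DOMR, and then $s$ and $g$ by COLSINGL.

In step 2 the sum of the new stack covers the rows of $q$, the four new rows, and $r$. So it misses fewer rows than $q$ did. By induction on this number, the procedure terminates and has the stated effect.

To solve a problem, first use DUPC to leave at most one full column. Then remove every other column, each time starting from the stack that consists of this column alone. All rows are now identical. DOMR leaves one of them, and SINGL removes it unless it is empty.

It remains to bound the size. At most $m$ levels are open at any time. Each contributes four rows and at most five columns, namely $p,h,s,\sigma$ and the current $h+x$. Leaving the full column aside, opening a level adds 10 nonzeros, and $h+x$ has three more nonzeros than $x$. The current columns $x$ of the different levels are pairwise orthogonal and meet only original rows. So all levels together add at most $14m$ nonzeros. The full column, the column being lifted and the current short step account for $O(1)$ further rows and columns, and $O(m)$ further nonzeros. This completes the proof of Theorem 1. ■

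## 4. Theorem of necessary growth

For a $k$-regular bipartite graph $H$ on $m$ vertices, let $I_H$ be a problem whose rows are the vertices and whose columns are the edges of $H$, with arbitrary costs. This is a feasible assignment problem with $km$ nonzeros.

**Theorem 6** *There are an integer $k$ and an $\varepsilon>0$ such that, for every sufficiently large even $m$, some $k$-regular bipartite graph $H$ on $m$ vertices has the following property. Consider a sequence of problems that starts at $I_H$, in which each step is either*

- *a move based on a classical operation or on a join with any pattern, or*
- *an exchange of width at most $\varepsilon m$.*

*If no problem in the sequence has more than $km+\varepsilon m$ nonzeros, then none has fewer than $km$.*

We will show that rewriting a small part of $I_H$ costs a number of nonzeros proportional to the number of rows that really change. Section 4.1 states this precisely and deduces the theorem. Sections 4.2–4.4 contain the proof.

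### 4.1 Distance from the original problem

For a vertex set $S$, let $\gamma(S)$ be the dimension of the cycle space of $H[S]$. This is the number of edges, minus the number of vertices, plus the number of components.

**Lemma 7** *For every $k\ge3$ there is a $\delta>0$ such that, for all sufficiently large even $m$, some simple $k$-regular bipartite graph on $m$ vertices satisfies*
$$\gamma(S)\le |S|/k\quad\text{whenever } |S|\le\delta m. \tag{5}$$

**Proof of Lemma 7** Give each vertex $k$ half-edges and match the half-edges of the two sides at random. For fixed $k$, the probability that there is no cycle shorter than $2k$, parallel edges included, is bounded away from zero (Wormald 1999, McKay et al. 2004).

Put $\eta=1/(2k)$. Any $q$ given half-edges on one side are all matched into a given set of $s$ vertices with probability at most $(2s/m)^q$. So some set of $s\le m/2$ vertices spans more than $(1+\eta)s$ edges with probability at most
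$$\binom ms2^{ks}\Big(\frac{2s}m\Big)^{(1+\eta)s}\le\Big(3\cdot2^{k+1}\Big(\frac{2s}m\Big)^{\eta}\Big)^s .$$
For small $\delta$, the sum over $1\le s\le\delta m$ tends to zero. Take a graph with neither a short cycle nor such a set. If a component of $H[S]$ has $s$ vertices and contains a cycle, then $s\ge2k$. It therefore contributes at most $\eta s+1\le s/k$ to $\gamma(S)$. ■

Let $d(P)$ be the least width of an exchange from $I_H$ to $P$, or $\infty$ if there is none. If $P'$ arises from $P$ by an exchange of width $w$, then
$$d(P')\le d(P)+w. \tag{6}$$
Indeed, adding common rows to both sides of an exchange gives an exchange. We can therefore enlarge the two exchanges until they use the same rows of $P$, and then compose them.

**Lemma 8** *There are absolute constants $k_0$ and $K$ with the following property. If $k\ge k_0$ and $H$ is as in Lemma 7, then every problem $P$ with $d(P)\le\delta m$ satisfies*
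$$z(P)\ge km+d(P)/K .$$

**Proof of Theorem 6** Fix $k\ge k_0$ and choose $\varepsilon$ with $14(kK+1)\varepsilon\le\delta$. Put $L=(kK+1)\varepsilon m$, and take $m$ so large that $L\ge k$. Split each SINGL move as in Section 2.1. The problems in between are submatrices of the larger problem, so they also have at most $km+\varepsilon m$ nonzeros.

We show by induction that each problem $P$ in the sequence has $z(P)\ge km$ and $d(P)\le K\varepsilon m$. Assume this for $P$, and let $(S,G)$ be an exchange of width $d(P)$ from $I_H$ to $P$. The rows $G$ have at most $kd(P)+\varepsilon m\le L$ nonzeros in total. Every other row has $k$ entries, and every column has at most two entries outside $G$.

Suppose the next step is a move. The columns that it deletes lie in the union of two rows, so there are at most $2L$ of them, with at most $5L$ nonzeros in total. It deletes at most one row, so it deletes at most $6L$ nonzeros altogether. By the bound on the size, it inserts at most $6L+\varepsilon m\le7L$ nonzeros. By Section 2.4 it is an exchange of width at most $5L+7L+2\le13L$.

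The other permitted steps also have width at most $13L$. By (6), the next problem $P'$ has $d(P')\le14L\le\delta m$. Lemma 8 now gives $z(P')\ge km$ and $d(P')\le K\varepsilon m$. ■

### 4.2 The rows that were replaced

We begin the proof of Lemma 8. Assume $k\ge12$. Fix an exchange $(S,G)$ from $I_H$ to $P$ of least width $s=|S|$. The case $s=0$ is clear, so let $s\ge1$. Put
$$t=z(P)-km,\qquad\lambda=\max(t,0)+s/k .$$
In Sections 4.2–4.4 all constants in $O(\cdot)$ are absolute; in particular they do not depend on $k$. The word *few* means $O(\lambda)$.

We will prove $s\le K_0\lambda$ for an absolute constant $K_0$. For $k\ge2K_0$ this gives $s\le2K_0\max(t,0)$. Hence $t>0$, and Lemma 8 holds with $K=2K_0$.

Degrees and neighbors now refer to $H[S]$. Let $e$ be its number of edges; these are the inner columns of $I_H$. A *boundary edge* has exactly one end in $S$. If there are $b$ boundary edges, then $G$ has $b+2e+t$ nonzeros.

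A vertex of $S$ is *open* if it has a boundary edge, and *closed* otherwise. Let $D$ be the set of closed vertices. By (5), each subset of $S$ spans at most twice as many edges as it has vertices. In particular $|D|\le2e/k\le4s/k$.

Call a set $X$ of open vertices *admissible* if $H[X\cup D]$ has a perfect matching. A *solution of $G$* is a zero-one assignment to the columns of $P$ that satisfies the rows $G$. The definition of an exchange says the following.

> An assignment to the outer columns extends to a solution of $G$ if and only if it selects at most one boundary edge at each vertex of $S$, and the open vertices at which it selects none form an admissible set.

In particular, the number of boundary edges in a solution of $G$ always has the same parity as $s$.

**Claim 9**

1. *If $Z\subseteq S$ and $|Z|\le4$, then $H[S\setminus Z]$ has a matching that covers $D\setminus Z$. In particular, any set of at most four open vertices is avoided by some admissible set.*
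2. *There is an admissible set $X_0$ with $|X_0|\le|D|$.*
3. *The characteristic vectors of the admissible sets have rank at least $e-O(s/k)$.*

**Proof of Claim 9** Let $E\subseteq D\setminus Z$ be a nonempty set on one side of $H$, with neighborhood $E'$. Then $k|E|\le2(|E|+|E'|)$, so $|E'|\ge5|E|\ge|E|+4$. By Hall's theorem, the part of $D\setminus Z$ on either side is covered by a matching of $H[S\setminus Z]$. If two sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both (Mendelsohn and Dulmage 1958). This proves part 1. A minimal matching that covers $D$ gives part 2.

For part 3, consider the nonnegative weights on the edges of $H[S]$ whose sum is 1 at each closed vertex and at most 1 at each open vertex. They form an integral polytope, since $H$ is bipartite. The constant weight $1/k$ satisfies the $|D|$ equations and makes all inequalities strict, so the dimension is at least $e-|D|$. The map from edge weights to vertex sums has a kernel of dimension $\gamma(S)$, and the sums at closed vertices are constant. So the sums at open vertices range over a polytope of dimension at least $e-|D|-\gamma(S)$. This polytope is the convex hull of the characteristic vectors of the admissible sets. ■

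### 4.3 The rows that replace them

Boundary edges at different vertices of $S$ never share a row of $G$, because by Claim 9 they occur together in some solution.

For each open vertex $u$, fix a boundary edge $f_u$ at $u$. It meets some row $\rho(u)$ of $G$ that contains no inner singleton. Otherwise we could take a solution that uses $f_u$, drop $f_u$, and cover each of its rows, if it has any, by an inner singleton. That would violate parity. The rows $\rho(u)$ are distinct, and we call them *principal*.

A solution of $G$ is *standard for $X$* if the outer columns that it uses are exactly the $f_u$ with $u$ open and $u\notin X$. Such a solution exists if and only if $X$ is admissible. In it, $\rho(u)$ is covered by an inner column exactly when $u\in X$. An inner column is *active* if some standard solution uses it. By part 3 of Claim 9,
$$\text{the active columns, restricted to the principal rows, have rank at least } e-O(s/k). \tag{7}$$

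Call an open vertex $u$ *tidy* if the following three conditions hold.

- Each boundary edge at $u$ meets $\rho(u)$ and no other row of $G$.
- No other outer column meets $\rho(u)$.
- Each inner column in $\rho(u)$ has exactly two nonzeros.

A *hub* is a row of $G$ that is not the principal row of a tidy vertex.

**Claim 10** *All but few vertices of $S$ are tidy, and there are few hubs.*

**Proof of Claim 10** Fix a standard solution $M_0$ for $X_0$. By parity, every boundary edge has a nonzero in $G$. Mark one such nonzero for each boundary edge, choosing for $f_u$ the one in $\rho(u)$.

Also mark two nonzeros in each inner column that meets a principal row and is not in $M_0$. This is possible by the choice of the principal rows. At most $|X_0|$ inner columns of $M_0$ meet principal rows, so by (7) at least $e-O(s/k)$ inner columns receive marks. Of the $b+2e+t$ nonzeros of $G$, at most $t+O(s/k)$ remain unmarked.

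In a row of $G$ that is not principal, the entry used by $M_0$ is unmarked. So there are few such rows. If the first condition fails at $u$, then a boundary edge at $u$ meets one of these rows, and different vertices give different rows. If the second condition fails, then $\rho(u)$ contains an outer column that is not a boundary edge, and this entry is unmarked.

Finally, an inner column with at least three nonzeros has at least a third of them unmarked. Such columns therefore have few nonzeros in total, and the third condition fails at few vertices. Since $D$ also has few vertices, both statements follow. ■

An inner column in the principal row of a tidy vertex $u$ is of one of two kinds. It is a *link* from $u$ to $v$ if its other row is $\rho(v)$ for a tidy vertex $v$. It is a *spoke* at $u$ if its other row is a hub. On the rows $G$, a link from $u$ to $v$ equals $f_u+f_v$. So in a standard solution we can *trade* the link for these two edges, or conversely.

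Restrict the links and spokes to the principal rows of tidy vertices. They become vectors of the form $\mathbf 1_u+\mathbf 1_v$ and $\mathbf 1_u$. By (7) and Claim 10, the active ones have rank at least $e-O(\lambda)$. Choose a basis $B$ among the active ones, starting with a maximal independent set of active spokes.

There are at most $e+t/2$ links and spokes altogether, since the boundary edges take up at least $b$ nonzeros of $G$. Hence few of them lie outside $B$. Call a tidy vertex $u$ *clean* if every inner column in $\rho(u)$ belongs to $B$. Then all but few vertices of $S$ are clean.

The choice of $B$ has two consequences for a clean vertex $u$.

- **(B1)** All inner columns in $\rho(u)$ are active. Among them there is at most one spoke, and at most one link to any given vertex.
- **(B2)** If $u$ has both a spoke and a link to $v$, then $v$ has no active spoke.

For (B2), note that otherwise the spokes in $B$ would span both $\mathbf 1_u$ and $\mathbf 1_v$, and the link could not be in $B$.

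### 4.4 Rows that did not need replacing

We now use the minimality of $S$.

**Claim 11** *No tidy vertex $u$ satisfies either of the following.*

1. *The degree of $u$ is one, and $\rho(u)$ contains exactly one inner column.*
2. *The inner columns in $\rho(u)$ are links to the neighbors of $u$, one for each neighbor.*

**Proof of Claim 11** In either case, identify the inner columns in $\rho(u)$ with the corresponding edges of $H[S]$ at $u$. Then $\rho(u)$ coincides with row $u$ of $I_H$. We show that $(S\setminus\{u\},\,G\setminus\{\rho(u)\})$ is an exchange, which contradicts minimality.

Its outer columns are the old outer columns and the edges of $H[S]$ at $u$. Take any assignment to them. The boundary edges at $u$ meet neither of the two smaller row sets, so we may reset their values freely.

In case 1, let $a$ be the value of the one edge of $H[S]$ at $u$. Set $f_u=1-a$, and set the other boundary edges at $u$ to zero. Rows $u$ and $\rho(u)$ then force their inner column to equal $a$. So, on each side, the assignment extends for the smaller row set exactly when its restriction to the old outer columns extends for the original row set. Hence the two sides agree.

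In case 2, the edge $uv$ has the same entries as $f_v$ on each of the two smaller row sets. If both have value one, the assignment extends on neither side. Otherwise we may move the value of $uv$ onto $f_v$. So we may assume that all edges of $H[S]$ at $u$ have value zero. Set $f_u=1$, set the other boundary edges at $u$ to zero, and conclude as in case 1. ■

**Proof of Lemma 8** We count the vertices of $S$ by degree.

*Degree zero.* Such a vertex $u$ is in no admissible set, so no active column meets $\rho(u)$. If $u$ were clean, then $\rho(u)$ would have no inner columns, contrary to part 2 of Claim 11. So there are few vertices of degree zero.

*Degree one.* Call these vertices leaves. Set aside the leaves that are not clean, and the at most $|D|$ leaves that are the only leaf adjacent to some closed vertex. We show that no leaf remains. Suppose that $u$ does, and let $v$ be its neighbor.

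Suppose that there is a link from $u$ to some $w\ne v$. We choose an admissible set $X$ that avoids $u$ and $w$, as follows.

- If $v$ is open, let $X$ avoid $v$ as well.
- If $v$ is closed, it has a second leaf $u'$. If $u'\ne w$, let $X$ contain $u'$. This is possible by Claim 9 with $Z=\{u,w,u',v\}$, after adding the edge $u'v$ to the matching. If $u'=w$, any admissible set that avoids $u$ and $w$ will do.

Trading $f_u$ and $f_w$ for the link shows that $X\cup\{u,w\}$ is admissible. But in this set $u$ either has no partner or competes with $u'$ for $v$. So every link at $u$ goes to $v$.

By Claim 9 with $Z=\{u,v\}$, some admissible set contains $u$. So $\rho(u)$ has an inner column, and by part 1 of Claim 11 it has at least two. By (B1) they are a spoke and a link to $v$; in particular $v$ is tidy.

Take a standard solution that uses the spoke. Its admissible set contains $u$, and hence $v$. By (B2), the inner column that covers $\rho(v)$ is a link. It does not go to $u$, because the spoke already covers $\rho(u)$. Trading this link away gives an admissible set that contains $u$ but not $v$, which is impossible. So there are few leaves.

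*Degree at least three.* We have
$$\sum_{u\in S}(\deg u-2)=2(e-s)\le2\gamma(S).$$
The negative terms have total absolute value $O(\lambda)$, so the positive terms also sum to $O(\lambda)$. Since $\deg u\le3(\deg u-2)$ when $\deg u\ge3$, these vertices have total degree $O(\lambda)$.

*Degree two.* Call a vertex *ordinary* if it is clean, has degree two and is not in $X_0$. The other vertices are few and have total degree $O(\lambda)$. So all but few vertices lie in the set $R$ of ordinary vertices whose two neighbors are ordinary.

Every link at a vertex $u\in R$ goes to a neighbor. For if one went to a nonneighbor $w$, we could take an admissible set that avoids $u$, $w$ and both neighbors of $u$. A trade would then give an admissible set in which $u$ has no partner.

Call an edge $uv$ of $H[S]$ with $u\in R$ *missing* if there is no link from $u$ to $v$. Both ends of a missing edge have degree two. So we can greedily choose at least a fifth of the missing edges to form an induced matching $F$. The set $X_0\cup V(F)$ is admissible, and we take a standard solution for it.

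Let $uv\in F$ with $u\in R$. The inner column that covers $\rho(u)$ is not a link to $v$, since there is none. It is not a link to the other neighbor of $u$, since that vertex is outside $X_0\cup V(F)$. So it is a spoke. Different spokes in one solution meet different hubs. By Claim 10, $|F|=O(\lambda)$, and so there are few missing edges.

Let $R'$ consist of the vertices of $R$ that lie on no missing edge. All but few vertices are in $R'$. Each $u\in R'$ has exactly one link to each neighbor and no other link. By part 2 of Claim 11 it also has a spoke. By (B1) and (B2), no two vertices of $R'$ are adjacent. So each vertex of $R'$ is adjacent to an ordinary vertex outside $R'$. There are few of those, and each has degree two. Hence $|R'|=O(\lambda)$.

Altogether $s=O(\lambda)$, as required in Section 4.2. ■

### 4.5 A consequence for exhaustive reduction

Call a set of operations *order independent* if every problem has an exhaustive reduction sequence, and all such sequences lead to the same reduced problem.

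**Corollary 12** *Let $\mathcal R$ be an order independent set of operations that preserve the optimal value. Suppose that it contains DUPC, CLEXT, DOMR, SINGL, COLSINGL and DFOUR. Then the reduced problem depends only on the optimal value, and computing it is NP-hard. Moreover, the other operations in $\mathcal R$ cannot all be exchanges of uniformly bounded width that decrease the number of nonzeros.*

**Proof of Corollary 12** Two problems that differ by a move have the same reduced problem. By Theorem 1, every problem is connected by moves to a solved one. A solved feasible problem is determined by its optimal value. In the solved infeasible problem, $c_0$ can be changed at will by undoing SINGL and applying DOMR. This proves the first statement. Feasibility, which is NP-complete, can then be decided by comparing the reduced problem with one fixed problem.

Suppose that the other operations were as described. Then the problems $I_H$ of Theorem 6 would be irreducible for all large $m$. Indeed, DFOUR does not apply because any two rows differ in at least $2k-2$ entries, and Theorem 6 excludes the remaining operations. With zero costs, these would be different reduced problems with the same optimal value. ■

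## 5. Conclusions

Once undoing is allowed, the classical list of reductions is one operation short of solving every set partitioning problem. Among joins, the operations that fill this gap are exactly those whose pattern contains a four-cycle. With such an operation, the worst-case growth needed is $\Theta(m)$ nonzeros, and exchanges of up to $\varepsilon m$ rows cannot lower this order.

The two bounds have different consequences for methods that enlarge a problem by a fixed percentage. When the average row is long, as in crew scheduling, the relative growth $O(m/z)$ of Theorem 1 is small. For the problems of Theorem 6, whose rows have bounded length, a sufficiently small percentage allows no net reduction at all, although these problems are solvable in polynomial time.

We have not optimized the constants or carried out computational experiments. The sequences in Theorem 1 perform an enumeration, and it remains open which problems can be solved by sequences that are short as well as small.
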